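# Model-checking lock-sharing systems beyond mutexes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mascle showed that checking the strongly fair runs of a system with mutexes against local regular objectives is NP-complete when each process uses two locks, and also when locking is nested. We determine for which other locks these bounds survive. We consider all lock types given by a downward-closed condition on the modes of the current holders; in the two-lock case, a process uses each lock in one fixed mode. If the permitted sets of holders always form a matroid, as for counting semaphores, both problems remain NP-complete, even for pushdown processes. With any other type, such as the readers–writer lock, both are PSPACE-complete for finite-state processes, and the nested one is undecidable for pushdown processes. We also give a PTIME/NP/PSPACE trichotomy for process deadlocks in finite-state exclusive two-lock systems, and a second classification for runs without starvation.

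## 1 Introduction

Locks are meant to keep processes apart, but they can also be used to pass messages. This makes the verification of lock-sharing systems (LSS) PSPACE-complete for finite-state processes [9] and undecidable for pushdown processes [7]. Two restrictions lower the cost: nested locking [7], and giving each process only two locks (2LSS) [3]. Under either one, Mascle [9] summarises infinite local runs by short *patterns* and obtains an NP algorithm for regular objectives. He also decides in polynomial time whether a given process can be blocked forever in an *exclusive* 2LSS, where a process that requests a lock has to wait for it.

These results are about mutexes, and the treatment of infinite runs depends on this in two places. First, a fair run blocks a process only if the lock it wants is eventually kept forever. Second, processes that alternate between two locks without ever releasing both can run together exactly when they form a forest. We ask which property of mutexes lies behind these two facts, and what happens for locks that lack it.

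We allow any lock whose permitted sets of holders are downward closed and depend only on the holders' modes. Such a lock has no waiting queue. We call it *matroidal* if these sets always form a matroid, and *pairwise* if all its conflicts are between two holders. As in [9], runs are strongly fair to processes, and processes record in their state what they hold. In a 2LSS, a process uses each of its locks in one fixed mode. The table gives our classification for every fixed finite set of lock types. NP and PSPACE stand for completeness, and processes are finite-state unless stated otherwise.

| Lock types | Example | Process deadlock, exclusive 2LSS | Regular objectives, 2LSS or nested | Regular objectives, nested pushdown | Starvation-free verification, 2LSS |
|---|---|---|---|---|---|
| all matroidal, all pairwise | mutexes | PTIME | NP | NP | NP |
| all matroidal, not all pairwise | semaphores | NP | NP | NP | NP |
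| all pairwise, not all matroidal | readers–writer | PSPACE | PSPACE | undecidable | NP |
| otherwise | the last two together | PSPACE | PSPACE | undecidable | PSPACE |

The first row is essentially [9]. In the third row, a problem that is polynomial for mutexes becomes PSPACE-complete, and nesting no longer ensures decidability. The cause is writer starvation [2]. If a writer never gets its lock in a fair run, then eventually some reader is always present. A property of one local run thus imposes a global invariant on the others. We show that every non-matroidal lock can be used in this way, and that matroidal locks never starve a process.

The last column excludes starvation. Semaphores and readers–writer locks then each give NP, but their combination is PSPACE-complete. For nested systems without starvation, every lock type gives NP.

The closest later work is by Mascle, Muscholl and Walukiewicz [10]. They verify nested pushdown systems with dynamic creation of processes and mutexes, again by reading fairness off the local runs. We know of no earlier classification of these problems by lock type. Our PSPACE lower bounds start from the reconfiguration of satisfying assignments [4], with gadgets in the spirit of Hearn and Demaine's constraint logic [5]. That a global invariant can keep two pushdown systems in step is known from Kahlon and Gupta [6], where the invariant is part of the specification. Here it has to come from the locks.

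*Overview.* Section 2 introduces lock types and relates matroids to starvation. Section 3 extends patterns for 2LSS to all types. Section 4 proves the trichotomy for process deadlocks. Section 5 classifies regular objectives for 2LSS, and Section 6 does so for nested systems.

## 2 Definitions

**Definition 1 (Lock type).** A *lock type* is a pair $(M,D)$, where $M$ is a finite non-empty set of *modes* and $D\subseteq\mathbb N^M$ is downward closed and contains the unit vectors. We identify each mode with its unit vector. The minimal vectors outside $D$ are the *circuits*.

There are finitely many circuits by Dickson's lemma, so membership in $D$ is easy to test. The *size* of a vector is the sum of its entries.

**Definition 2.** A type is *pairwise* if all its circuits have size two. A *readers–writer minor* consists of a vector $x$ and modes $w,r_0,r_1$, not necessarily distinct, such that
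$$x+w\in D,\qquad x+r_0+r_1\in D,\qquad x+w+r_0\notin D,\qquad x+w+r_1\notin D .$$
A type is *matroidal* if it has no such minor.

A semaphore of capacity $c$ has one mode and $D=\{0,\dots,c\}$. It is matroidal, and it is pairwise only for $c=1$, the mutex. The readers–writer lock has modes $r,w$ and circuits $2w$ and $r+w$. It is pairwise and not matroidal. Throughout, $\Gamma$ is a fixed finite non-empty set of types.

**Definition 3 (LSS over $\Gamma$).** A system has finitely many processes and finitely many locks, each with a type in $\Gamma$. Process $p$ has a set $T_p$ of *ports*, which are triples $(p,\text{lock},\text{mode})$. We omit $p$ when it is clear. The process is a finite-state or pushdown transition system. Each transition carries its own action and one operation: $\mathtt{get}_t$ or $\mathtt{rel}_t$ with $t\in T_p$, or $\mathtt{nop}$.

All systems are *sound* in the sense of [9]. The control state determines the set of ports held, this set is initially empty, and no transition acquires a held port or releases one that is not held. For a pushdown process, the outgoing transitions of a state are those allowed by the current top of the stack.

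A set $H$ of ports is *admissible* if, for every lock, the sum of the modes of its ports in $H$ belongs to the set $D$ of its type. A port $t$ is *available at* $H$ if $H\cup\{t\}$ is admissible. A *local run* is a finite or infinite run of one process from its initial configuration. A *global run* is an interleaving of local runs in which the set of held ports is always admissible. A finite run is regarded as staying in its last configuration forever.

We use three restrictions.

- In a *2LSS*, each process has at most two ports, and they are on different locks.
- In a *nested* LSS, a process only releases the most recently acquired port among those it holds.
- In an *exclusive* LSS, if some transition leaving a state acquires $t$, then all of them do.

For a local run $\rho_p$, let $\mathrm{Inf}(\rho_p)$ be the family of sets of ports that $p$ holds infinitely often. For a finite run this family contains only the last set. Let $\mathrm{Owns}(\rho_p)=\bigcap\mathrm{Inf}(\rho_p)$. Given one local run per process, $O=\bigcup_p\mathrm{Owns}(\rho_p)$ is the set of ports that are eventually kept forever.

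**Definition 4.** A global run is *process-fair* if every process with a finite projection is eventually never enabled. It is *starvation-free* if its projections satisfy the following condition.

> **(B)** Every finite $\rho_p$ ends in a state whose outgoing transitions all acquire ports unavailable at $O$.

A starvation-free run is process-fair, since the held set eventually contains $O$.

A *regular objective* [9] consists of a deterministic automaton $\mathcal B_p$ for each process and a boolean formula. The automaton reads $\rho_p$, padded with $\square^\omega$ if it is finite. The formula speaks about which states of these automata are visited infinitely often.

**Definition 5.** The *regular verification problem* asks whether some process-fair run of a given system satisfies a given regular objective. The *starvation-free verification problem* asks the same about starvation-free runs. The *process deadlock problem* asks whether a given process *can be blocked*, that is, has a finite projection in some process-fair run.

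The third problem is a special case of the first. The next lemma justifies the word "matroidal". It is the usual local form of the exchange axiom [11, Chapter 39].

**Lemma 1.** If all types are matroidal, the admissible sets are the independent sets of a matroid.

*Proof.* By taking direct sums, it suffices to treat one lock. Let $I,J$ be admissible with $|I|<|J|$. We find $j\in J\setminus I$ available at $I$, by induction on $|I\setminus J|$. The case $I\subseteq J$ is clear. If $|I\setminus J|=1$, then two elements of $J\setminus I$ that are unavailable at $I$ would give a readers–writer minor, with $x$ the vector of $I\cap J$.

Otherwise pick $i\in I\setminus J$. Two uses of the induction hypothesis give distinct $j,j'\in J\setminus I$ such that $(I\setminus\{i\})\cup\{j,j'\}$ is admissible. Apply the previous case to $I$ and this set. ∎

Two sets are *adjacent* if they differ in exactly one element. Connectivity of a family of sets always refers to this relation.

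**Lemma 2.** Suppose all types are matroidal. If a port $z$ is unavailable at every member of a non-empty connected family $\mathcal H$ of admissible sets, then $z$ is unavailable at $\bigcap\mathcal H$.

*Proof.* For $H\in\mathcal H$, the set $H\cup\{z\}$ contains a unique circuit of the matroid. Adjacent sets are comparable, so they give the same circuit. By connectivity, one circuit lies in all the sets $H\cup\{z\}$. ∎

**Corollary 3.** If all types are matroidal, every process-fair run is starvation-free.

*Proof.* A process with a finite projection ends in a state where it can only acquire ports, and these are eventually never available. The sets held infinitely often in the global run form a connected family with intersection $O$. Apply Lemma 2. ∎

## 3 Patterns for 2LSS

We keep the patterns of [3, 9] and show that they determine starvation-free schedulability for all lock types.

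**Definition 6.** A local run $\rho_p$ of a 2LSS is *strong* if $\mathrm{Inf}(\rho_p)=\{\{t\}\}$ and its last operation other than $\mathtt{nop}$ releases the other port of $p$. Its *pattern* is $\mathrm{Inf}(\rho_p)$ together with whether it is strong. It is *switching* if $\mathrm{Owns}(\rho_p)\notin\mathrm{Inf}(\rho_p)$.

A switching run has $\mathrm{Inf}(\rho_p)=\{\{t\},\{t'\},\{t,t'\}\}$, where $T_p=\{t,t'\}$.

Fix one local run per process. A *position* is an admissible set made of $O$ and one or both ports of each switching process. A *demand* is a member of some $\mathrm{Inf}(\rho_p)$. A position $H$ *serves* a set $J$ if $H\cup J$ is admissible. These notions depend only on the patterns.

**Proposition 4.** Over any lock types, local runs $(\rho_p)_p$ of a 2LSS are the projections of a starvation-free run if and only if (B) and the following conditions hold.

1. The processes with strong runs can be listed as $p_1,\dots,p_k$ so that $T_{p_i}\cup\bigcup_{j<i}\mathrm{Owns}(\rho_{p_j})$ is admissible for all $i$.
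2. In some connected component of the family of positions, every demand is served by some position.

*Proof.* (⇒) List the strong processes by the time of their last release. Just before its last release, $p_i$ holds $T_{p_i}$ and each earlier $p_j$ holds $\mathrm{Owns}(\rho_{p_j})$. This gives condition 1.

Eventually each $p$ only holds members of $\mathrm{Inf}(\rho_p)$. From then on, $O$ and the held ports of switching processes form a position. This position changes by at most one port per step, and it serves a demand whenever that demand is held. This gives condition 2.

(⇐) Call $p$ *large* if $T_p\in\mathrm{Inf}(\rho_p)$. If $p$ is neither large nor strong, then $\rho_p$ has a prefix at the end of which $p$ holds nothing, and after which it only holds subsets of its demands. This is clear if $\emptyset\in\mathrm{Inf}(\rho_p)$. Otherwise $\mathrm{Inf}(\rho_p)=\{\{t\}\}$ and the last operation on ports is $\mathtt{get}_t$, so we cut just before it.

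Execute these prefixes one after the other, which is possible because each $T_p$ is admissible. Then execute the strong runs up to their last release, in the order of condition 1. The held set is now contained in $O$.

Take an infinite walk, possibly stationary, that visits every position of the component in condition 2 infinitely often. We maintain the invariant that the held set is contained in the current position $H$.

At each position, consider the processes in turn. Each executes, if there is one, a non-empty finite continuation of its run during which it only holds sets served by $H$, and after which it holds a subset of $H$. This is allowed because the other processes hold subsets of $H$. When the walk is about to remove a port of a switching process $q$, we have $T_q\subseteq H$, so we first run $q$ until it holds only its other port.

It remains to show that a process $p$ with actions left eventually moves.

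- If $p$ is large, wait until $H$ serves $T_p$. Then $p$ can advance to a later point where it holds $H\cap T_p$, because this set belongs to $\mathrm{Inf}(\rho_p)$.
- If $p$ is not large and $\mathrm{Inf}(\rho_p)=\{\{t\}\}$, it now only holds subsets of $\{t\}\subseteq O$, so it can always move.
- Otherwise $\emptyset\in\mathrm{Inf}(\rho_p)$, so $H\cap T_p=\emptyset$ and $p$ holds nothing. Its next action is a $\mathtt{nop}$, or it acquires a demand $\{t\}$ and later releases it without taking its other port. It can do this when $H$ serves $\{t\}$.

The resulting run has the required projections, and it is starvation-free by (B). ∎

Condition 2 concerns a graph of exponential size. For two classes of types, connectivity can be dropped from it.

**Lemma 5.** Suppose that all types are matroidal, or that all types are pairwise. Then condition 2 holds if and only if every demand is served by some position.

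The matroidal case also follows from Wdowinski's reconfiguration version of Hall's theorem [12], and the pairwise case is close to the analysis of 2-CNF formulas in [4]. We give direct proofs.

*Proof.* One direction is trivial. Assume that every demand is served.

*Matroidal types.* Let $\mathcal C$ be any component and let $J\in\mathrm{Inf}(\rho_p)$. We show that $J$ is served in $\mathcal C$. If $p$ is switching, we may assume $J=T_p$. Let $Z\subseteq J$ be maximal among the subsets served in $\mathcal C$, and suppose that there is $z\in J\setminus Z$. Let $\mathcal D$ be a component of the family of positions in $\mathcal C$ that serve $Z$, and put
$$F=\bigcap_{H\in\mathcal D}(H\cup Z).$$
By maximality of $Z$ and Lemma 2, $z$ is unavailable at $F$. Hence $z\notin F$ and $F$ spans $z$.

If $p$ is switching, then $Z=T_p\setminus\{z\}$, since every position contains a port of $p$. So in all cases $F=O\cup Z\cup Y$, where $Y$ consists of ports of switching processes other than $p$.

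Let $t\in Y$, and let $t'$ be the other port of its process. If $t'$ were available at $H\cup Z$ for some $H\in\mathcal D$, then $H\cup\{t'\}$ and $(H\cup\{t'\})\setminus\{t\}$ would belong to $\mathcal D$, contradicting $t\in F$. By Lemma 2, $t'\notin F$ and $F$ spans $t'$.

Thus the ports in $Y$ belong to $|Y|$ distinct processes, and $F$ spans both ports of each. Let $H^*$ be a position serving $J$. The independent set $H^*\cup J$ contains $O\cup Z\cup\{z\}$ and a port of each of these processes. These are $|F|+1$ independent elements spanned by $F$, a contradiction.

*Pairwise types.* We show that there is only one component. Every position is connected to a minimal one, which has exactly one port of each switching process. Let $H\ne H'$ be minimal, and let $X$ be the set of processes on which they differ. For $q\in X$, write $h_q\in H$ and $h'_q\in H'$ for its ports. If some $h'_q$ is available at $H$, we add it, remove $h_q$, and conclude by induction on $|X|$.

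Otherwise each $h'_q$ conflicts with a port of $H\setminus H'$, say $h_{f(q)}$ with $f(q)\in X$. Take $q$ on a cycle of $f$. Since $T_q$ is served, some position contains $T_q$. It contains $h'_q$, so it omits $h_{f(q)}$, so it contains $h'_{f(q)}$. Going round the cycle, it omits $h_q$, a contradiction. ∎

*Example.* Suppose all locks are semaphores of capacity $c$ and all processes are switching. View the processes as edges between locks. By Hall's theorem, all demands are served exactly when every $k\geq1$ locks span at most $ck-1$ edges. For $c=1$ this is the forest condition of [9]. In general it is $(c,1)$-sparsity, as studied through pebble games in [8].

## 4 Process deadlocks

**Theorem 6.** For finite-state exclusive 2LSS over $\Gamma$, the process deadlock problem is

1. in PTIME if all types are both matroidal and pairwise;
2. NP-complete if all types are matroidal and some type is not pairwise;
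3. PSPACE-complete if some type is not matroidal.

The lower bounds hold for systems that are also nested.

The NP and PSPACE upper bounds are proved in Section 5. The rest is proved here.

### 4.1 A PTIME algorithm for mutex-like locks

**Proposition 7.** If all types are matroidal and pairwise, the process deadlock problem for finite-state exclusive 2LSS is in PTIME.

*Proof.* All circuits of the matroid of Lemma 1 have size two. So the ports split into parallel classes, and a set is admissible exactly when it has at most one port in each class. We treat each class as a mutex. For mutexes the result is Mascle's [9]. We include his argument, in a form that keeps the processes involved distinct.

Call a local run *maximal* if it is infinite or ends in a state without transitions. We use two facts.

(F1) Draw each strong run as an arc from the lock it keeps to its other lock. Finite local runs with disjoint sets $\mathrm{Owns}$ can be interleaved if these arcs form no cycle. Indeed, first execute the longest prefix of each non-strong run that ends with no lock held, then the strong runs in topological order, then the rest.

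(F2) From any configuration, prescribe a maximal continuation for each process. Some process-fair continuation follows prefixes of these. Indeed, always schedule the enabled process that moved least recently. By exclusiveness, it can perform its prescribed action.

Let $G$ have an edge $t\xrightarrow{q}t'$ if some finite run of $q$ ends holding exactly $t$ and requesting $t'$. The edge is *weak* if it has a witness that is not strong. If $q$ can hold both locks, then stopping a run just before it first does so witnesses a weak edge. Hence the reverse of an edge that is not weak is a weak edge. A simple cycle is *proper* if its labels are distinct. Write $G-q$ for $G$ without the edges labelled $q$.

We claim that $p$ can be blocked if and only if one of the following holds, where paths may be empty.

- (i) Process $p$ has a reachable state without transitions.
- (ii) Process $p$ labels an edge of a proper cycle.
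- (iii) Process $p$ has a reachable $\mathtt{get}_t$, and in $G-p$ there is a path from $t$ to a proper cycle.
- (iv) Process $p$ has a reachable $\mathtt{get}_t$, some $q\neq p$ has a maximal run $\rho_q$, and in $G-p-q$ there is a path from $t$ to $\mathrm{Owns}(\rho_q)$.

Suppose $p$ is blocked and (i) fails. Then $p$ requests a lock that another process keeps forever, by Corollary 3. That process either has a maximal projection or requests its other lock, which gives an edge. Continue in this way until we meet a maximal projection, or $p$, or another process for the second time. These outcomes give (iv), (ii) and (iii) respectively.

Conversely, (i) suffices by (F2). For (ii) and (iii), reverse the cycle if it has no weak edge, and in (iii) take a shortest path to it. Choose non-strong witnesses where possible and interleave them by (F1). All these processes are now stuck. In (iii), apply (F2) with $p$ following a run through $\mathtt{get}_t$.

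For (iv), assume that (iii) fails. Take a shortest path and choose witnesses as before. Cut $\rho_q$ at a point where $q$ holds exactly $\mathrm{Owns}(\rho_q)$ and never releases it afterwards. A cycle of strong runs would consist of $q$ and a suffix of the path without weak edges. That suffix could be traversed in both directions, and $q$ would have an edge between its ends, giving (iii). So (F1) applies. Conclude by (F2), with $q$ following $\rho_q$ and $p$ following a run through $\mathtt{get}_t$.

An edge $t\xrightarrow{q}t'$ lies on a proper cycle exactly when there is a path from $t'$ to $t$ avoiding $q$. All four conditions are therefore checked by graph searches. ∎

### 4.2 NP-hardness for the other matroidal locks

To give a lock *ballast* $y$ is to add one process for each unit of the vector $y$. That process acquires the lock in the corresponding mode and stops without releasing it.

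**Proposition 8.** Over any matroidal type that is not pairwise, the process deadlock problem is NP-hard for finite-state nested exclusive 2LSS.

*Proof.* Write a circuit of size at least three as $y+a+b+c$, where $a,b,c$ are modes. Consider a CNF formula with clauses $C_1,\dots,C_m$. We use a lock $L_\ell$ for each literal, and locks $K_i$ and $A_i$ for each clause. The locks $A_1,\dots,A_{m-1}$ have ballast $y$, and all others have ballast $y+c$.

Let $\langle s,t\rangle$ be the process that executes $\mathtt{get}_s\,\mathtt{get}_t\,\mathtt{rel}_t\,\mathtt{rel}_s$ and stops. The remaining processes are:

- for each variable $v$, one that chooses $\ell\in\{v,\neg v\}$ by a $\mathtt{nop}$, acquires $(L_\ell,b)$ and stops;
- $\langle (K_i,b),(L_\ell,a)\rangle$ for each $\ell\in C_i$;
- $\langle (A_i,b),(K_i,a)\rangle$ for $i\le m$, and $\langle (A_i,c),(A_{i+1},a)\rangle$ for $i<m$;
- the process $p$, which acquires $(A_1,a)$ and then loops on $\mathtt{nop}$.

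Given a satisfying assignment, select one true literal in each clause. Run the processes of the unselected literal occurrences to completion. Then let every other process except $p$ acquire its first port, with the variable processes choosing the true literals. No lock exceeds $y+b+c$. Every unfinished process now requests mode $a$ on a lock that holds exactly this vector. So the run is process-fair and blocks $p$.

Conversely, a process-fair run blocking $p$ is starvation-free by Corollary 3. For a process $\langle s,t\rangle$ we have $t\notin O$, and $s\in O$ only if $t$ is unavailable at $O$. By minimality of the circuit, the request for $(A_i,a)$ is unavailable at $O$ only if all other ports of $A_i$ are in $O$. By induction on $i$, all requests for $(K_i,a)$ are unavailable at $O$. So for each $i$, the process of some $\ell\in C_i$ keeps $(K_i,b)$. Its request for $(L_\ell,a)$ is then unavailable at $O$, so $\ell$ was chosen. The chosen literals satisfy the formula. ∎

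### 4.3 PSPACE-hardness for all other locks

We first isolate what starvation can enforce.

**Definition 7.** A *covering system* has processes as before, each with at most one port per lock, and two kinds of locks.

- A *gate* has at most three ports, named $w,r_0,r_1$. Port $w$ *conflicts* with the other two.
- A *cover* has any number of ports, each coloured $0$ or $1$.

Two ports of gates, the *tests* $\alpha$ and $\beta$, belong to no process. An interleaving of local runs is *good* if:

- from some point on, every cover always has a held port and no two conflicting ports are held;
- for each test, there are infinitely many moments when no port conflicting with it is held;
- no process stops in a state with an outgoing release.

It is *perfect* if, in addition, every process moves infinitely often, conflicting ports are never held together, and no cover ever has two held ports of the same colour.

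**Lemma 9.** Fix a non-matroidal type $\tau$. From a covering system one can build in polynomial time an LSS over $\{\tau\}$ with a process $p$ such that
$$\text{there is a perfect interleaving}\ \Rightarrow\ p\text{ can be blocked}\ \Rightarrow\ \text{there is a good interleaving}.$$
The original processes are kept. The added ones are finite-state, nested and exclusive, with at most two ports, on different locks. Their number is linear in the number of locks.

*Proof.* Let $(x,w,r_0,r_1)$ be a readers–writer minor of $\tau$. Gates and covers become locks of type $\tau$. A port of a gate gets the mode it is named after, and a port of colour $i$ gets mode $r_i$. Every lock, including those added below, has ballast $x$.

The ballast of a gate could itself be starved, so we have to check it. Each ballast process of a gate, after taking its port, acquires and keeps the only port of a fresh cover, coloured $0$. Let $V_1,\dots,V_m$ be all the covers, including the fresh ones.

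Add locks $R_0,\dots,R_m$, and $E_i,E'_i$ for $1\le i\le m$. We use two shapes of process:
$$\mathrm{guard}(s,t)=\mathtt{get}_s\,\mathtt{get}_t\,\mathtt{nop}^\omega,\qquad \mathrm{runner}(s,t)=(\mathtt{get}_s\,\mathtt{rel}_s\,\mathtt{get}_t\,\mathtt{rel}_t)^\omega .$$
A guard that obtains its first lock goes on to seize a lock needed by a runner, much as the clause processes do in the NP-hardness proof of [9].

The process $p=h_0$ acquires $(R_0,w)$ and then loops on $\mathtt{nop}$. For $1\le i\le m$, add
$$g_i=\mathrm{guard}((V_i,w),(E_i,w)),\qquad h_i=\mathrm{guard}((R_i,w),(E'_i,w)),$$
and the two *runners of* $R_{i-1}$,
$$\mathrm{runner}((E_i,r_0),(R_{i-1},r_0)),\qquad \mathrm{runner}((E'_i,r_0),(R_{i-1},r_1)).$$
The runners of $R_m$ are $\mathrm{runner}(\alpha,(R_m,r_0))$ and $\mathrm{runner}(\beta,(R_m,r_1))$.

*From a perfect interleaving.* Run all ballast processes, then follow the interleaving. This is allowed because $x+w$ and $x+r_0+r_1$ are in $D$. For each $R_i$, insert infinitely many hand-overs, alternating between its two runners. In a hand-over, one runner executes $\mathtt{get}_s\,\mathtt{rel}_s\,\mathtt{get}_t$, and then the other releases $R_i$ if it holds it. For $i<m$ this can be done at any time. For $i=m$ we do it when no held port conflicts with the relevant test.

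No $g_i$ or $h_i$ ever moves. Eventually every $V_i$ and every $R_i$ always carries $x$ and a further port of mode $r_0$ or $r_1$, so these processes are disabled. All other processes terminate or move infinitely often. The run is process-fair and blocks $p$.

*From a process-fair run blocking $p$.* Here $h_0$ never moves. We make two observations.

(a) *If $h_i$ never moves, both runners of $R_i$ move infinitely often.* Since $x+w\in D$, eventually one of them always holds $R_i$. By fairness, neither can stop while holding it. If one stopped, the other would have to hold $R_i$ forever, which is impossible.

(b) *If the runner using $E_i$ moves infinitely often, $g_i$ never moves. The same holds for $E'_i$ and $h_i$.* Infinitely often that runner does not hold $E_i$. At those moments the ports of $g_i$ and of the ballast on $E_i$ are available, because $x+w\in D$. If $g_i$ had moved, fairness would make all these processes acquire $E_i$ and keep it. The runner would then be stuck, because $x+w+r_0\notin D$.

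By induction, no $g_i$ or $h_i$ moves and all runners move infinitely often. Since $g_i$ is eventually never enabled and $x+w\in D$, eventually some port of the cover $V_i$ is always held. The fresh covers show that the ballast of every gate is eventually complete. From then on, conflicting ports are never held together, and this includes the tests, which are acquired infinitely often. Fairness gives the last requirement. So the projection on the original processes is good. ∎

We will reduce from the following problem, which is PSPACE-complete [4, Section 3.3]. Given a 3-CNF formula $\varphi$ and two satisfying assignments, decide whether they are *connected*, that is, joined by single-variable flips through satisfying assignments.

A *puzzle* is a graph whose vertices are *claims* and whose edges are *conflicts*. Two claims $\alpha,\beta$ are *tests*, and the others are partitioned into *groups*. A set of claims is *legal* if it contains no conflict and meets every group. A *solution* is a path of adjacent legal sets, from one containing $\alpha$ to one containing $\beta$. When the claims in the groups are coloured $0$ and $1$, a solution is *neat* if none of its sets has two claims of the same group and colour. A puzzle is *sparse* if every component of its graph is a path with at most three vertices.

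**Lemma 10.** From $\varphi$ and two satisfying assignments one can build in polynomial time two sparse puzzles, each solvable if and only if the assignments are connected. The first has groups of size at most three. The second is coloured, and it has a neat solution whenever it is solvable.

*Proof.* We may assume that no variable occurs twice in a clause. Take a group $\{v,\neg v\}$ for each variable and a group $\{(C,\ell):\ell\in C\}$ for each clause. The claim $(C,\ell)$ conflicts with $\neg\ell$. The tests are the two assignments, and each conflicts with the literals it makes false. In the second puzzle, $v$ and $\neg v$ have different colours, and each $(C,\ell)$ has one copy of each colour.

For a legal set $L$, let $A(L)$ be the set of assignments whose true literals all lie in $L$. This is a non-empty subcube. Its members satisfy $\varphi$, because $(C,\ell)\in L$ implies $\neg\ell\notin L$. Adjacent legal sets give comparable subcubes, and $A(L)=\{\gamma\}$ if $L$ contains the test $\gamma$. So a solution implies that the assignments are connected.

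Conversely, represent an assignment by its true literals and, for each clause $C$, one claim $(C,\ell)$ with $\ell$ true. To flip $v$, first move every clause that relies on $v$ to a literal that is true both before and after the flip. We add the new claim and then remove the old one, using the copy of the opposite colour in the second puzzle. Then add the new literal of $v$ and remove the old one. Adding the tests at the two ends gives a solution, which is neat in the second puzzle.

It remains to make the puzzles sparse. Let $u$ be a claim and $N$ a set of its neighbours. *Splitting* adds a group $\{\bar u,u'\}$ with two different colours, moves the conflicts with $N$ from $u$ to $u'$, and adds a conflict between $u$ and $\bar u$.

A legal set of the new puzzle restricts to a legal set of the old one, since $u$ excludes $\bar u$, which forces $u'$, which excludes $N$. In the other direction, extend a legal set by $u'$ if it contains $u$, and by $\bar u$ otherwise. The addition of $u$ is simulated by adding $u'$, removing $\bar u$ and adding $u$. Its removal is simulated in reverse. So splitting preserves solvability, unsolvability and neat solvability.

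Split with $|N|=2$ at claims of degree at least three, until all degrees are at most two. Each step lowers $\sum_u\max(\deg u-2,0)$. Then, for each edge $uu_1$ whose ends both have degree two, split $u$ with $N=\{u_1\}$. Every edge now has an end of degree one, so the puzzle is sparse. ∎

**Proposition 11.** Over any non-matroidal type, the process deadlock problem is PSPACE-hard for finite-state nested exclusive 2LSS.

*Proof.* We turn the second puzzle of Lemma 10 into a covering system. Each component becomes a gate with a port $n_u$ for each of its claims $u$, named so that the conflicts agree. The ports of the tests are the tests. Each group becomes a cover with a port $c_u$ for each of its claims, of the same colour.

For each claim $u$ other than the tests, a process repeats
$$\mathtt{get}_{n_u}\,\mathtt{get}_{c_u}\,\mathtt{rel}_{c_u}\,\mathtt{rel}_{n_u}.$$
It may idle on a $\mathtt{nop}$ loop when it holds neither port or both. It leaves the first loop by a $\mathtt{nop}$, so it is exclusive.

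In a good interleaving, the set $L=\{u: c_u\text{ is held}\}$ is eventually legal, and it changes by one claim at a time. Each of $L\cup\{\alpha\}$ and $L\cup\{\beta\}$ is legal infinitely often. So the puzzle is solvable.

Given a neat solution, delete the tests from its sets. Let the processes in the first set take both ports. Then follow the solution back and forth forever, letting every process idle once per round. This interleaving is perfect. Lemma 9 concludes the proof. ∎

## 5 Regular objectives

**Theorem 12.** Consider 2LSS over $\Gamma$.

1. With finite-state or pushdown processes, starvation-free verification is NP-complete if all types are matroidal or all types are pairwise. Otherwise it is PSPACE-complete.
2. If all types are matroidal, regular verification is NP-complete with finite-state or pushdown processes. Otherwise it is PSPACE-complete with finite-state processes.

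*Proof.* NP-hardness needs no locks, as noted in [9]: each process chooses the value of a variable, and the objective is the formula to be satisfied.

*Upper bounds in 1.* We follow the algorithm of [9]. Guess a pattern for each process and the set of recurrent states of each $\mathcal B_p$, and check the formula of the objective. Check condition 1 of Proposition 4 by guessing the order. When Lemma 5 applies, check condition 2 by guessing one position per demand. In general, check it in polynomial space by guessing a walk through positions.

It remains to find, for each $p$ separately, a local run that agrees with the guesses and satisfies (B). The patterns determine $O$, so we let $p$ start reading $\square^\omega$ exactly in the states permitted by (B). The pattern and the recurrent states are checked by a Büchi automaton of polynomial size. Emptiness of its product with $p$ is decidable in polynomial time, also when $p$ is a pushdown system [1].

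*Lower bound in 1.* Let $\tau$ be non-matroidal and $\tau'$ non-pairwise, possibly with $\tau=\tau'$. Take the first puzzle of Lemma 10. Each component becomes a lock of type $\tau$, with ballast $x$ and ports $n_u$ as for a gate. Each group becomes a lock of type $\tau'$. We divide a circuit of size at least three into one port $d_u$ per claim of the group, with the remainder as ballast. Once this ballast is in place, the only constraint is that some $d_u$ is not held. These two kinds of locks act as the AND and OR vertices of [5].

The process of a claim $u$ in a group first acquires $n_u$ or $d_u$. Afterwards it may idle, or acquire its other port and then release the first. The process of a test acquires and releases its port repeatedly. Ballast processes idle forever after their acquisition. The objective requires every process to acquire some port, and the tests to do so infinitely often.

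In a run satisfying the objective, eventually all ballast is in place and every claim in a group holds one of its ports. The set $L$ of these claims with $d_u$ not held then meets every group. It has no conflict, because its members hold their ports $n_u$. As in Proposition 11, this yields a solution.

Conversely, given a solution, place the ballast and let each $u$ take $n_u$ or $d_u$ according to whether it is in the first set. Adding $u$ is simulated by $\mathtt{get}_{n_u}\mathtt{rel}_{d_u}$, and removing it by $\mathtt{get}_{d_u}\mathtt{rel}_{n_u}$. Go back and forth forever, running the tests at the two ends and letting all other processes idle in each round. All projections are infinite, so the run is starvation-free.

*Part 2.* For matroidal types, use part 1 and Corollary 3. Otherwise hardness is Proposition 11. For membership in PSPACE, guess step by step a path and a possibly empty cycle in the product of the system with the automata $\mathcal B_p$. Check that every process that does not move on the cycle is disabled throughout it. The recurrent states of $\mathcal B_p$ are those seen on the cycle if $p$ moves there, and those recurring on $\square^\omega$ otherwise. ∎

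This also completes the proof of Theorem 6.

## 6 Nested locks

Without starvation, the stair decomposition of [9] works for every lock type. Call an action *final* if it acquires a port that is never released afterwards. Each port of $O$ has exactly one final action. Given a linear order on $O$, write $O_{\le t}$ for the ports up to and including $t$.

**Lemma 13.** Over any lock types, local runs $(\rho_p)_p$ of a nested LSS are the projections of a starvation-free run if and only if (B) holds and there is a linear order on $O$ such that, for all $p$:

1. the final actions of $p$ occur in this order;
2. every set $J$ held by $p$ is admissible, and so is $J\cup O_{\le t}$ if $J$ is held after the final action of $t\in\mathrm{Owns}(\rho_p)$;
3. $J\cup O$ is admissible for all $J\in\mathrm{Inf}(\rho_p)$.

*Proof.* Given a global run, order $O$ by the times of the final actions. Each set in conditions 2 and 3 is then contained in the held set at some moment.

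Conversely, by nesting, just before a final action $p$ holds only the ports of its earlier final actions. Once no final action remains, it keeps returning to $\mathrm{Owns}(\rho_p)$. So $\rho_p$ splits into:

- a prefix after which $p$ holds nothing;
- one block for each $t\in\mathrm{Owns}(\rho_p)$, which starts with the final action of $t$ and ends with $p$ holding $O_{\le t}\cap T_p$;
- if $\rho_p$ is infinite, a sequence of finite loops from $\mathrm{Owns}(\rho_p)$ to itself.

By making the part before the loops long enough, we may assume that they only visit members of $\mathrm{Inf}(\rho_p)$. Execute all prefixes, then all blocks in the order of $O$, then the loops in round-robin fashion. Condition 2 allows the prefixes and blocks, and condition 3 allows the loops. ∎

With starvation, nested processes can be forced to advance in step.

**Proposition 14.** Over any non-matroidal type, the process deadlock problem is undecidable for nested LSS with two pushdown processes and a bounded number of finite-state ones.

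*Proof.* We reduce from the non-emptiness of $L_0\cap L_1$ for context-free languages $L_0,L_1\subseteq\{a,b\}^*$. We build a covering system with two processes $P$ and $Q$.

Process $P$ uses its stack to generate words of $L_0$ letter by letter, each word followed by $\#$. For the $i$-th letter $\sigma$ that it produces, it executes a *section* with label $(\sigma,i\bmod 3)$. Process $Q$ does the same for $L_1$. A label $(\sigma,i)$ of $P$ and a label $(\sigma',j)$ of $Q$ are *compatible* if, modulo 3,
$$i=j+1,\qquad\text{or}\qquad i=j\ \text{ and }\ \sigma=\sigma' .$$

The locks are:

- a gate for each incompatible pair of labels, with port $w$ for $P$ and port $r_0$ for $Q$;
- a gate $Z$ with port $r_0$ for $P$, port $r_1$ for $Q$, and the test $\alpha$ as port $w$;
- a gate whose only port is the test $\beta$;
- one cover, with a port of colour $0$ for $P$ and a port of colour $1$ for $Q$.

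In a section, a process first acquires the gates of all incompatible pairs in which its own label is the current one. It then acquires $Z$, unless the letter is $\#$. Finally it acquires the cover, and releases everything in reverse order. Both processes are nested. We say that a process is *inside* its section while it holds the cover.

Suppose $u\in L_0\cap L_1$, and let both processes generate $(u\#)^\omega$. Let both enter section $0$. Then let $P$ and $Q$ alternately leave their section and enter the next, starting with $P$. Only compatible sections overlap, and $Z$ is free whenever both are inside a section for $\#$. This interleaving is perfect.

Conversely, take a good interleaving, and consider it from a point after which the cover is always held and there are no conflicts. No process stops inside a section. So both execute infinitely many sections, since otherwise one of them would have to stay inside forever.

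List the successive pairs $(i,j)$ of sections that $P$ and $Q$ are inside simultaneously. While one process is outside, the other cannot leave. Hence $(i,j)$ is followed by $(i+1,j)$ or $(i,j+1)$. All listed pairs have compatible labels, so $i-j$ is always $0$ or $1$ modulo $3$. The two kinds of step must therefore alternate. Thus for some $i\equiv j \pmod 3$, all pairs $(i+n,j+n)$ with $n\ge 0$ occur, and the two generated words have a common infinite suffix.

The test $\alpha$ ensures that $Z$ is free infinitely often. At these moments some process is inside a section for $\#$, so the common suffix contains $\#$ infinitely often. The word between two consecutive occurrences belongs to $L_0\cap L_1$.

The number of locks does not depend on $L_0$ and $L_1$, and Lemma 9 concludes the proof. ∎

**Theorem 15.** Consider nested LSS over $\Gamma$.

1. With finite-state or pushdown processes, starvation-free verification is NP-complete.
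2. If all types are matroidal, so is regular verification. Otherwise regular verification is PSPACE-complete with finite-state processes and undecidable with pushdown processes.

*Proof.* For part 1, hardness is as in Theorem 12. The algorithm is also the same, except that we guess $O$ and its order in place of the patterns. For each $p$, a Büchi automaton guesses the final actions of the ports of $O\cap T_p$, in this order. It checks that these ports are not released afterwards, and that $p$ holds exactly $O\cap T_p$ infinitely often. It checks condition 2 of Lemma 13 at every step, and condition 3 from a guessed point on. Since the control state determines the held set, this automaton has polynomial size.

For part 2, the matroidal case follows from Corollary 3. The lower bounds are Propositions 11 and 14. The PSPACE algorithm in part 2 of Theorem 12 applies to any finite-state LSS. ∎

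## 7 Conclusion

Among the lock types considered here, and unless NP = PSPACE, the NP bounds of [9] for regular verification extend exactly to the matroidal ones. A single fact, the uniqueness of the circuit in Lemma 2, accounts both for the absence of starvation and for the simple scheduling condition on switching processes. Every other type contains a readers–writer lock as a minor. This suffices for PSPACE-hardness when the nested, exclusive and two-lock restrictions are all imposed together.

Two questions remain. For pushdown 2LSS over non-matroidal types, we have settled starvation-free verification, but for regular verification we prove only PSPACE-hardness and leave decidability open. Locks with waiting queues, such as readers–writer locks that give priority to writers, fall outside our definition and would need a classification of their own.
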